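\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf A Short Proof of Huang's Theorems on the Cooperative Output Regulation of Discrete-Time Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang showed that an adaptive distributed observer, combined with an online solver for the regulator equations, achieves cooperative output regulation of discrete-time linear multi-agent systems. We give a short, self-contained proof for the same state and output feedback laws and the same ranges of gains. The hypotheses are also his: stabilizable (and, for output feedback, detectable) followers, uniquely solvable regulator equations, a fixed graph rooted at the leader, and a leader of spectral radius at most one. The proof compares the closed loop with the time-invariant loop whose parameter estimates are exact. One scalar inequality between growth rates takes the place of the stability theory of time-varying systems, and it also gives an explicit bound on the rate of convergence.
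\end{abstract}

\section{Introduction}

In cooperative output regulation, a group of followers must track references and reject disturbances produced by a leader to which only some of them have access. The problem carries classical regulator theory \cite{F} over to networks, and Su and Huang \cite{SH} solved it in continuous time with a distributed observer. That observer presupposes that the leader's system matrix is common knowledge. Cai, Lewis, Hu and Huang \cite{CLHH} let the followers estimate this matrix and solve their regulator equations online. Huang \cite{H17} obtained the corresponding result for the discrete-time leader
\begin{equation}\label{leader}
v(t+1)=Sv(t),\qquad v(t)\in\R^q .
\end{equation}
His Theorems 1 and 2, on state and output feedback, are the subject of this paper.

The proof in \cite{H17} rests on a lemma about perturbed time-varying systems, obtained from a quadratic Lyapunov function and the theory of input-to-state stability \cite{JW}. Four error systems are derived, for the distributed observer, the equation solver, the plant and the local observer, and the lemma is applied to each. Liu and Huang later refined the observer \cite{LH18} and extended it to switching networks \cite{LH}. The convergence proof in \cite[Theorem 2]{LH} again expands a time-varying error system. It then quotes a robustness theorem from \cite{R} and a lemma on decaying inputs.

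We simplify the argument in two ways. First, we divide the variables into parameters and signals. Given the parameters, all the signals together obey one linear system. When the parameters are frozen at their true values, a solution of this system can be written down at sight, so no error system has to be expanded for the distributed observer, the solver or the plant. Second, we never establish the stability of a time-varying system. The deviation $\delta$ from the frozen solution is the state of a time-invariant system, whose input contains $\delta$ only through an exponentially small factor. Such a term cannot determine the growth rate of $\delta$, and it drops out. Beyond elementary linear algebra, we quote only the spectral radius formula. As a by-product we obtain a rate bound, which an example shows to be attained.

The control laws are those of \cite{H17}. The treatment of the frozen loop is the usual separation argument, which Huang \cite{H15} used to shorten the proofs in the nonadaptive continuous-time case. Growth rates and their rules go back to Lyapunov. Lemma \ref{key} is an elementary estimate in the tradition of Perron's theorem on asymptotically constant difference equations \cite{C,P}, where treating a perturbation as an input is a standard device. What we contribute is the reduction of Huang's theorems to this one estimate.

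{\bf Notation.} Time runs over $t=0,1,\dots$, and $f^+$ stands for $f(t+1)$. We write $\otimes$ for the Kronecker product, $\col$ for vertical stacking, and $\vect(A)$ for the stacked columns of $A$. Norms are Euclidean or induced. The spectral radius of $A$ is $r(A)$, and $A$ is Schur if $r(A)<1$. If all eigenvalues $\lambda$ of $A$ have positive real part, we put $\rho(A)=\max_\lambda |\lambda|^2/\re\lambda$, as in \cite{H17}. For such $A$, the identity $|1-\mu\lambda|^2=1-\mu(2\re\lambda-\mu|\lambda|^2)$ gives
\begin{equation}\label{step}
0<\mu<2/\rho(A)\quad\Longrightarrow\quad r(I-\mu A)<1 .
\end{equation}

\section{Problem Formulation}

The leader \eqref{leader} has $N$ followers
\begin{subequations}\label{plant}
\begin{align}
x_i^+&=A_ix_i+B_iu_i+E_iv,\label{plant.x}\\
e_i&=C_ix_i+D_iu_i+F_iv,\label{plant.e}\\
y_{mi}&=C_{mi}x_i+D_{mi}u_i+F_{mi}v.
\end{align}
\end{subequations}
Follower $i$ has state $x_i\in\R^{n_i}$, input $u_i\in\R^{m_i}$, regulated output $e_i\in\R^{m_i}$ and measurement $y_{mi}$. Statements involving $i$ are meant for all $i=1,\dots,N$.

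Communication is described by a fixed digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$, in which node $0$ is the leader. Its weights satisfy $a_{ij}\ge0$ and $a_{ii}=0$, with $a_{ij}>0$ exactly when an edge leads from $j$ to $i$. Define $H=[h_{ij}]\in\R^{N\times N}$ by $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$. A control law is distributed if each follower uses only its own data and data received along edges.

\begin{Problem}\label{prob}
Find a distributed control law under which, for every initial state, the closed-loop trajectory is defined for all $t\ge0$, is bounded whenever $v$ is bounded, and satisfies $e_i(t)\to0$.
\end{Problem}

The hypotheses, numbered as in \cite{H17}, are the following.

\begin{Assumption}\label{aS}
$r(S)\le1$.
\end{Assumption}

\begin{Assumption}\label{aK}
Each pair $(A_i,B_i)$ is stabilizable.
\end{Assumption}

\begin{Assumption}\label{aL}
Each pair $(C_{mi},A_i)$ is detectable.
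\end{Assumption}

\begin{Assumption}\label{aR}
For each $i$, exactly one pair $(X_i,U_i)$ satisfies the regulator equations
\begin{subequations}\label{reg}
\begin{align}
X_iS&=A_iX_i+B_iU_i+E_i,\label{reg.1}\\
0&=C_iX_i+D_iU_i+F_i.\label{reg.2}
\end{align}
\end{subequations}
\end{Assumption}

\begin{Assumption}\label{aG}
Node $0$ is the root of a directed spanning tree of $\bar{\mathcal G}$.
\end{Assumption}

\section{Adaptive Distributed Observer}

In the observer of \cite{H17}, follower $i$ updates estimates $S_i$ of $S$ and $\eta_i$ of $v$ by
\begin{subequations}\label{obs}
\begin{align}
S_i^+&=S_i+\mu_1\sum_{j=0}^Na_{ij}(S_j-S_i),\label{obs.S}\\
\eta_i^+&=S_i\eta_i+\mu_2S_i\sum_{j=0}^Na_{ij}(\eta_j-\eta_i),\label{obs.eta}
\end{align}
\end{subequations}
where $S_0=S$ and $\eta_0=v$. Thus \eqref{obs.S} supplies the coefficients of the linear system \eqref{obs.eta}. We first prove an estimate for any linear system whose coefficients converge exponentially.

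The {\em growth rate} of a sequence $f$ of vectors or matrices is
\[
\gamma(f)=\limsup_{t\to\infty}\|f(t)\|^{1/t}.
\]
It is the infimum of the numbers $c>0$ with $f(t)=O(c^t)$. Hence $\gamma(f)<1$ means exponential decay, and bounded sequences have $\gamma(f)\le1$. The spectral radius formula says that the sequence of powers $M^t$ of a square matrix has rate $r(M)$. For sequences of finite rate, the definition gives
\begin{equation}\label{rules}
\begin{aligned}
\gamma(f+g)&\le\max\{\gamma(f),\gamma(g)\},\\
\gamma(fg)&\le\gamma(f)\gamma(g).
\end{aligned}
\end{equation}
A polynomial map $P$ is Lipschitz on bounded sets. So, for a sequence $p$ and a constant $p^*$,
\begin{equation}\label{lip}
\gamma(p-p^*)\le\alpha<1\ \Longrightarrow\ \gamma\big(P(p)-P(p^*)\big)\le\alpha .
\end{equation}
Finally, for a constant matrix $M$,
\begin{equation}\label{lti}
f^+=Mf+g\ \Longrightarrow\ \gamma(f)\le\max\{r(M),\gamma(g)\}.
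\end{equation}
Indeed, if $c$ exceeds this maximum, each of the $t+1$ terms of $f(t)=M^tf(0)+\sum_{k=0}^{t-1}M^{t-1-k}g(k)$ has norm at most $\kappa c^t$, with $\kappa$ independent of $k$ and $t$.

\begin{Lemma}\label{key}
Let the entries of the matrices $\Phi(p)$ and $\Psi(p)$ be polynomials in $p$. Let the system
\begin{equation}\label{sys}
z^+=\Phi(p)z+\Psi(p)w
\end{equation}
be driven by sequences $p$ and $w$ with $\gamma(p-p^*)\le\alpha<1$ and $\gamma(w)<\infty$, where $p^*$ is constant. Suppose that, for a constant matrix $\Pi$, the sequence $\Pi w$ solves the {\em frozen system}, that is, \eqref{sys} with $p^*$ in place of $p$. Then every solution of \eqref{sys} satisfies
\[
\gamma(z-\Pi w)\le\max\{r(\Phi(p^*)),\ \alpha\gamma(w)\}.
\]
\end{Lemma}

\begin{Proof}
Put $\delta=z-\Pi w$ and $\Delta=\Phi(p)-\Phi(p^*)$. Subtracting the frozen system from \eqref{sys} gives
\[
\delta^+=\Phi(p^*)\delta+\Delta\delta+d,
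\]
where $d=\big(\Delta\Pi+\Psi(p)-\Psi(p^*)\big)w$. By \eqref{rules} and \eqref{lip}, $\gamma(\Delta)\le\alpha$ and $\gamma(d)\le\alpha\gamma(w)$.

Choose $c>0$ with $\|\Phi(p(t))\|\le c$ and $\|d(t)\|\le c^{t+1}$ for all $t$. By induction $\|\delta(t)\|\le c^t(\|\delta(0)\|+t)$, so $\gamma(\delta)$ is finite. Now \eqref{lti}, with input $\Delta\delta+d$, and \eqref{rules} yield
\begin{equation}\label{absorb}
\gamma(\delta)\le\max\{r(\Phi(p^*)),\ \alpha\gamma(\delta),\ \alpha\gamma(w)\}.
\end{equation}
If $\gamma(\delta)=0$, there is nothing to prove. Otherwise $\alpha\gamma(\delta)<\gamma(\delta)$, so the middle entry can be deleted.
\end{Proof}

\begin{Remark}
Lemma 1 of \cite{H17} also admits perturbations that vanish arbitrarily slowly. The regulation theorems do not need this generality, and giving it up is what allows \eqref{absorb} to replace the Lyapunov analysis.
\end{Remark}

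Only the first half of the observer needs separate treatment. The eigenvalue property of $H$ used below is known \cite[Lemma 1]{HH}. We include the usual Gershgorin-type argument for completeness.

\begin{Lemma}\label{cons}
Under Assumption \ref{aG}, if $0<\mu_1<2/\rho(H)$, then every solution of \eqref{obs.S} satisfies
\[
\gamma(S_i-S)\le r(I-\mu_1H)<1 .
\]
\end{Lemma}

\begin{Proof}
Each step of \eqref{obs.S} multiplies $\col(S_1-S,\dots,S_N-S)$ by $(I-\mu_1H)\otimes I_q$, which gives the first inequality. Next let $Hy=\lambda y$ with $y\neq0$, and set $y_0=0$. Among the nodes maximizing $|y_i|$, take one nearest to the root of the tree. Its parent $k$ has $a_{ik}>0$ and $|y_k|<|y_i|$, so
\[
|h_{ii}-\lambda|\,|y_i|=\Big|\sum_{j=0}^Na_{ij}y_j\Big|<h_{ii}|y_i| .
\]
Hence $\re\lambda>0$, and \eqref{step} gives the second inequality.
\end{Proof}

\section{Main Result}

We recall the rest of the controller of \cite{H17}. For $Y\in\R^{q\times q}$, set
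\[
G_i(Y)=Y^T\otimes\begin{bmatrix}I_{n_i}&0\\0&0\end{bmatrix}
-I_q\otimes\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}.
\]
Let $Q_i=G_i(S)$, $b_i=\vect(\col(E_i,F_i))$ and $\zeta_i^*=\vect(\col(X_i,U_i))$. Stacking the columns of \eqref{reg} turns these equations into the square linear system
\begin{equation}\label{Q}
Q_i\zeta_i^*=b_i .
\end{equation}
Follower $i$ approximates its solution by the iteration
\begin{equation}\label{solver}
\zeta_i^+=\zeta_i-\mu_{3i}G_i(S_i)^T\big(G_i(S_i)\zeta_i-b_i\big).
\end{equation}
Write $\zeta_i=\vect(\col(\hat X_i,\hat U_i))$, where $\hat X_i$ and $\hat U_i$ have the sizes of $X_i$ and $U_i$. Under Assumption \ref{aK}, take any $K_{xi}$ for which $A_i+B_iK_{xi}$ is Schur. The state feedback law is
\begin{equation}\label{sf}
u_i=K_{xi}x_i+(\hat U_i-K_{xi}\hat X_i)\eta_i .
\end{equation}
The gains are subject to the conditions of \cite{H17}:
\begin{equation}\label{gains}
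\begin{gathered}
0<\mu_1<2/\rho(H),\qquad 0<\mu_{3i}<2/\rho(Q_i^TQ_i),\\
(I-\mu_2H)\otimes S\ \text{ is Schur}.
\end{gathered}
\end{equation}
The speeds of the parameter estimates and of the frozen loop are measured by
\begin{align*}
\alpha&=\max_i\big\{r(I-\mu_1H),\ r(I-\mu_{3i}Q_i^TQ_i)\big\},\\
\beta&=\max_i\big\{r((I-\mu_2H)\otimes S),\ r(A_i+B_iK_{xi})\big\}.
\end{align*}

The following statement contains Theorem 1 of \cite{H17}.

\begin{Theorem}\label{thm1}
Let Assumptions \ref{aK}, \ref{aR} and \ref{aG} and conditions \eqref{gains} hold. Then $\alpha,\beta<1$, and under the control law \eqref{obs}, \eqref{solver}, \eqref{sf}, for every initial state,
\begin{equation}\label{rate}
\gamma(e_i)\le\theta:=\max\{\beta,\ \alpha\,r(S)\}.
\end{equation}
If $\alpha\,r(S)<1$, and in particular under Assumption \ref{aS}, this law solves Problem \ref{prob}, and $e_i\to0$ exponentially.
\end{Theorem}

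\begin{Proof}
The closed loop is an explicit recursion, so its trajectories exist for all $t$. We have $\beta<1$ by the choice of gains. The square system \eqref{Q} has exactly one solution, so $Q_i^TQ_i$ is positive definite. Thus \eqref{step} and Lemma \ref{cons} give $\alpha<1$ and $\gamma(S_i-S)\le\alpha$. We now use Lemma \ref{key} twice.

{\em Parameters.} The iteration \eqref{solver} has the form \eqref{sys} with $z=\zeta_i$, $p=S_i$ and $w\equiv1$. Frozen at $S_i=S$, it has system matrix $I-\mu_{3i}Q_i^TQ_i$ and, by \eqref{Q}, the constant solution $\zeta_i^*$. Hence $\gamma(\zeta_i-\zeta_i^*)\le\alpha$.

{\em Signals.} Now let $p$ list all the pairs $(S_i,\zeta_i)$, and let $p^*$ list the pairs $(S,\zeta_i^*)$, so that $\gamma(p-p^*)\le\alpha$. Put
\[
z=\col(\eta_1,\dots,\eta_N,x_1,\dots,x_N).
\]
Equations \eqref{obs.eta} and \eqref{plant.x}, with the input \eqref{sf}, are linear in $(z,v)$ with coefficients polynomial in $p$. They therefore have the form \eqref{sys} with $w=v$, and $\gamma(v)\le r(S)$.

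The frozen system has the solution $z=\Pi v$ given by
\[
\eta_i=v,\qquad x_i=X_iv .
\]
Indeed, with these values \eqref{obs.eta} reads $v^+=Sv$, \eqref{sf} reads $u_i=U_iv$, and \eqref{plant.x} is \eqref{reg.1} multiplied by $v$. Since \eqref{obs.eta} involves no $x_j$, the matrix $\Phi(p^*)$ is block lower triangular, with diagonal blocks $(I-\mu_2H)\otimes S$ and $A_i+B_iK_{xi}$. Its spectral radius is $\beta$. Hence $\gamma(z-\Pi v)\le\theta$.

{\em Outputs.} Substituting the input into \eqref{plant.e} gives $e_i=\Gamma_i(p)z+F_iv$ with $\Gamma_i$ polynomial. By \eqref{reg.2}, this expression vanishes for $p=p^*$ and $z=\Pi v$. Therefore
\[
e_i=\Gamma_i(p)(z-\Pi v)+\big(\Gamma_i(p)-\Gamma_i(p^*)\big)\Pi v .
\]
As $\Gamma_i(p)$ is bounded, \eqref{rules} and \eqref{lip} give \eqref{rate}. If $\alpha\,r(S)<1$, then $\theta<1$, so $p-p^*$, $z-\Pi v$ and $e_i$ all tend to zero exponentially. In particular, the closed-loop state $(p,z)$ is bounded whenever $v$ is.
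\end{Proof}

For output feedback, under Assumption \ref{aL}, take any $L_i$ for which $A_i+L_iC_{mi}$ is Schur. The law of \cite{H17} is then
\begin{subequations}\label{of}
\begin{align}
u_i&=K_{xi}\xi_i+(\hat U_i-K_{xi}\hat X_i)\eta_i,\label{of.u}\\
\xi_i^+&=A_i\xi_i+B_iu_i+E_i\eta_i\nonumber\\
&\quad+L_i(C_{mi}\xi_i+D_{mi}u_i+F_{mi}\eta_i-y_{mi}).\label{of.xi}
\end{align}
\end{subequations}
The next statement contains Theorem 2 of \cite{H17}.

\begin{Theorem}\label{thm2}
Let Assumptions \ref{aK}--\ref{aG} and conditions \eqref{gains} hold. Then all conclusions of Theorem \ref{thm1} hold for the control law \eqref{obs}, \eqref{solver}, \eqref{of}, with $\beta$ replaced by
\[
\beta'=\max_i\{\beta,\ r(A_i+L_iC_{mi})\}.
\]
In particular, if Assumption \ref{aS} also holds, this law solves Problem \ref{prob}.
\end{Theorem}

\begin{Proof}
The parameters evolve as before. Use $\hat x_i=\xi_i-x_i$ as a coordinate in place of $\xi_i$. Then \eqref{of.u} is \eqref{sf} with the extra term $K_{xi}\hat x_i$, and subtracting \eqref{plant.x} from \eqref{of.xi} gives
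\[
\hat x_i^+=(A_i+L_iC_{mi})\hat x_i+(E_i+L_iF_{mi})(\eta_i-v).
\]
Insert $\hat x_1,\dots,\hat x_N$ into $z$ between the $\eta_i$ and the $x_i$. The signals again obey a system of the form \eqref{sys}, and the frozen solution extends by $\hat x_i=0$. The matrix $\Phi(p^*)$ stays block lower triangular and acquires the diagonal blocks $A_i+L_iC_{mi}$, so its spectral radius is $\beta'<1$. Lemma \ref{key} gives $\gamma(z-\Pi v)\le\max\{\beta',\alpha\,r(S)\}$. The step on outputs in the preceding proof now applies word for word.
\end{Proof}

\section{An Example}

We show that equality can hold in \eqref{rate}. Take one follower with $a_{10}=1$, a scalar leader $v^+=sv$ with $s>0$, and the plant
\[
x_1^+=u_1,\qquad e_1=x_1-v .
\]
Assumptions \ref{aK}, \ref{aR} and \ref{aG} hold, with $H=1$, $X_1=1$, $U_1=s$ and
\[
Q_1=\begin{bmatrix}s&-1\\-1&0\end{bmatrix}.
\]
Choose $\mu_1=\mu_2=1$ and $K_{x1}=0$, so that $\beta=0$, and let $\mu_{31}$ satisfy \eqref{gains}. The symmetric matrix $Q_1$ has as eigenvalues the roots of $\lambda^2=s\lambda+1$, with eigenvectors $\col(-\lambda,1)$. Select a root with $|1-\mu_{31}\lambda^2|=\alpha$.

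Start from $S_1(0)=s$, $\eta_1(0)=v(0)=1$ and $\zeta_1(0)=\zeta_1^*+\col(-\lambda,1)$. Then $S_1(t)=s$, $\eta_1(t)=v(t)=s^t$ and $\hat U_1(t)=s+(1-\mu_{31}\lambda^2)^t$. Consequently
\[
e_1(t+1)=\hat U_1(t)s^t-s^{t+1}=(1-\mu_{31}\lambda^2)^ts^t ,
\]
and $\gamma(e_1)=\alpha s=\theta$. On this trajectory, $e_1\to0$ if and only if $\alpha\,r(S)<1$.

For $s=3/2$ the roots are $2$ and $-1/2$. Conditions \eqref{gains} force $\mu_{31}<1/2$, so $\alpha>7/8$ and $\alpha s>1$. Thus Assumption \ref{aS} can be weakened as in Theorem \ref{thm1}, but it cannot simply be omitted.

\section{Conclusion}

Both theorems of \cite{H17} follow, under their original hypotheses, from one comparison with a frozen system, made first for the parameter estimates and then for all the signals together. The comparison also bounds the rate of the regulated outputs in terms of the frozen loop, the parameter estimates and the leader. The argument uses a fixed graph, since the frozen system must be time-invariant. Switching networks such as those of \cite{LH} are not treated here.

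\end{document}
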